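# A Short Proof of Uniform Almost Sure Consistency for the Bivariate Kernel Estimator of the Poverty Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ciss, Sinclair, Bangoura and Diakhaby recently established the uniform almost sure consistency of a Riemann-sum kernel estimator of the bidimensional Foster, Greer and Thorbecke (FGT) index. We give a short, self-contained proof under weaker assumptions. The index lies between two Darboux sums, so a single quantity bounds the error for all poverty lines in a bounded rectangle and all aversion parameters. Dominated convergence and an elementary exponential bound show that this quantity tends to zero. The proof needs only a bounded integrable kernel of integral one, a bounded and almost everywhere continuous density, and bandwidths tending to zero with $nh_1h_2/\log n\to\infty$. If the kernel is also radialsymmetric and of bounded Vitali variation, a supplementary argument removes all conditions on the density. Uniform mean square consistency follows in both settings.

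**Keywords:** Bidimensional Poverty Index, Kernel Density Estimation, Uniform Almost Sure Consistency, Riemann Sums, Darboux Sums

## 1. Introduction and Motivations

The kernel method estimates a density by averaging rescaled copies of a fixed function centred at the observations (Parzen [13]). Let $X_1,X_2,\dots$ be independent random vectors in $Q=[0,\infty)^2$, with common law $\mu$ and density $f$, extended by zero outside $Q$. The bivariate kernel estimator of $f$ is

$$\hat f_n(x)=\frac1{nh_1h_2}\sum_{k=1}^n\mathcal K\Big(\frac{X_k-x}{h}\Big).$$

Products and quotients of vectors are taken coordinatewise. Throughout, $h=(h_1,h_2)$ is a deterministic sequence of positive bandwidths tending to $(0,0)$. The kernel is called radialsymmetric if $\mathcal K(u)$ depends only on the Euclidean norm $\|u\|$.

Suppose that the coordinates of $X_k$ are two indicators of well-being. Duclos et al. [9] extended the FGT index [11] to this setting. For poverty lines $z\in Q$ and aversion parameters $\alpha\in Q$, the index is

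$$P(z,\alpha)=\int_Q w_{z,\alpha}\,d\mu,\qquad w_{z,\alpha}(x)=\Big(1-\frac{x_1}{z_1}\Big)^{\alpha_1}\Big(1-\frac{x_2}{z_2}\Big)^{\alpha_2}\mathbf 1_{[0,z_1]\times[0,z_2]}(x).\tag{1}$$

We use the conventions $0^0=1$, and $w_{z,\alpha}=0$ if $z_1z_2=0$.

Dia [8] estimated the univariate index by a Riemann sum of the kernel estimator, and Ciss et al. [5] treated aversion parameters between $0$ and $1$. A product kernel version in two dimensions appears in [4], and a bias-reduced univariate version in [3]. Ciss, Sinclair, Bangoura and Diakhaby [6] use a radialsymmetric kernel in

$$P_n^{\mathcal K}(z,\alpha)=h_1h_2\sum_{i,j\ge0}w_{z,\alpha}(ih_1,jh_2)\,\hat f_n(ih_1,jh_2).\tag{2}$$

Their main result [6, Theorem 1] states that $P_n^{\mathcal K}\to P$ almost surely, uniformly for $z$ in a bounded rectangle. It assumes that $f$ is uniformly continuous, that $\mathcal K$ is bounded, has integral one, has bounded variation and satisfies $\|u\|\,|\mathcal K(u)|\to0$ at infinity, and that

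$$nh_1^2h_2^2/\log\log n\to\infty.\tag{3}$$

Their Theorem 2 replaces uniform continuity by the existence almost everywhere of an integrable derivative of $f$, and adds the condition $\int\|u\|\,|\mathcal K(u)|\,du<\infty$.

The proofs in [3] and [6] follow the same plan. The bias is handled by a Taylor expansion of the weight, boundary corrections, and several splittings of the kernel integral. The random part is integrated by parts and then requires the law of the iterated logarithm for the empirical distribution function (Kiefer [12]). One could instead invoke a sup-norm theorem for $\hat f_n$, such as that of Einmahl and Mason [10], but this brings in empirical process theory and a covering condition on the kernel.

Two observations make these steps unnecessary.

- The weight $w_{z,\alpha}$ is monotone, so $z$ and $\alpha$ can be eliminated at the outset.
- Formula (2) involves only $O(1/(h_1h_2))$ values of $\hat f_n$, so a union bound suffices.

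The ingredients are classical. Bracketing by monotonicity is the idea behind Darboux sums and the Glivenko–Cantelli theorem. The bias step is a form of the approximate identity argument in Parzen [13], and the exponential bound is the Bernstein–Chernoff method [2]. Controlling the error in $L^1$ is in the spirit of Devroye [7]. Condition $(H_S)$ below, and the approximation argument that accompanies it, are standard for sampling series; see Bardaro et al. [1]. Our contribution is to combine these into a short proof for (2). No result of the cited papers is used.

## 2. The Estimator as a Riemann Sum

Fix $B=[0,b_1]\times[0,b_2]$ and put $a=h_1h_2$. After discarding finitely many $n$, we may assume $h_1,h_2\le1$. Let

$$G=\{(ih_1,jh_2): i,j=0,1,2,\dots\}\cap B,\qquad p_t=\frac1n\sum_{k=1}^n\mathcal K\Big(\frac{X_k-t}{h}\Big)\quad(t\in G).$$

For $z\in B$, formula (2) reads

$$P_n^{\mathcal K}(z,\alpha)=\sum_{t\in G}w_{z,\alpha}(t)\,p_t .$$

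Attach to each node $t\in G$ two cells, one above it and one below it:

$$C_t^+=t+[0,h_1)\times[0,h_2),\qquad C_t^-=C_t^+-h .$$

For either sign, the cells are disjoint, have area $a$, and lie in $B'=[-1,b_1+1]\times[-1,b_2+1]$. If $L$ denotes the area of $B'$, then

$$|G|\le L/a.\tag{4}$$

We measure the random error and the bias by

$$D_n=\sum_{t\in G}|p_t-\mathbb Ep_t|,\qquad \beta_n(g)=\max_{\pm}\sum_{t\in G}\Big|\int_{\mathbb R^2}\mathcal K\Big(\frac{x-t}{h}\Big)g(x)\,dx-\int_{C_t^\pm}g(x)\,dx\Big|.$$

In particular, $\beta_n(f)=\max_\pm\sum_t|\mathbb Ep_t-\mu(C_t^\pm)|$. Finally, put

$$v_t=\mathbb E\,\mathcal K^2\Big(\frac{X_1-t}h\Big),\qquad \sigma_n=\sum_{t\in G}v_t .$$

### Hypotheses About the Kernel

We keep the labels of [6]. The Borel function $\mathcal K$ always satisfies:

$(H_1)$ $M=\sup|\mathcal K|<\infty$.

$(H_2)$ $\mathcal K$ is Lebesgue integrable and $\int_{\mathbb R^2}\mathcal K=1$.

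Theorem 1 needs nothing else. The next two conditions serve only to treat arbitrary densities.

$(H_4)$ $\mathcal K$ has bounded Vitali variation: there is $V<\infty$ such that $\sum_R|\Delta_R\mathcal K|\le V$ for every finite family of disjoint axis-parallel rectangles $R$. Here $\Delta_R\mathcal K$ is the alternating sum of $\mathcal K$ over the four corners of $R$. This is the notion of variation used in the integration by parts in [6].

$(H_S)$ $S=\sup_{u\in\mathbb R^2}\sum_{j\in\mathbb Z^2}|\mathcal K(u-j)|<\infty$.

## 3. Convergence Properties of the Estimator

We consider the following conditions on the density and the bandwidths.

$(C)$ $f$ is bounded and continuous almost everywhere.

$(W)$ $nh_1h_2/\log n\to\infty$.

### 3.1. Uniform Almost Sure Consistency and Bias

**Theorem 1.** *Assume $(H_1)$, $(H_2)$, $(C)$ and $(W)$. Then for all $b_1,b_2>0$,*

$$\sup_{z\in B}\ \sup_{\alpha\in Q}\ |P_n^{\mathcal K}(z,\alpha)-P(z,\alpha)|\longrightarrow0\quad\text{almost surely.}\tag{5}$$

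**Theorem 2.** *Assume $(H_1)$, $(H_2)$ and $(W)$. Suppose that $\mathcal K$ is radialsymmetric and satisfies $(H_4)$, or more generally that it satisfies $(H_S)$. Then (5) holds for every density $f$ on $Q$.*

**Remark 1.** Theorem 1 contains [6, Theorem 1]. First, (3) gives $nh_1h_2\ge\sqrt n$ for large $n$, and hence $(W)$. Second, a uniformly continuous density satisfies $(C)$. Indeed, choose $\delta>0$ such that $f$ varies by at most $1$ between points of $Q$ at distance at most $\delta$. Integrating over a quarter disc with vertex $x\in Q$ gives $(f(x)-1)\pi\delta^2/4\le1$, so $f$ is bounded.

Likewise, Theorem 2 contains [6, Theorem 2] for the radialsymmetric estimator studied there, without the derivative and moment conditions.

Theorem 1 follows from the first three lemmas below. The fourth plays no part in its proof.

**Lemma 1.** *For all $z\in B$ and $\alpha\in Q$,*

$$|\mathbb EP_n^{\mathcal K}(z,\alpha)-P(z,\alpha)|\le\beta_n(f),\qquad |P_n^{\mathcal K}(z,\alpha)-P(z,\alpha)|\le D_n+\beta_n(f).$$

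**Lemma 2.** *If the Borel function $g$ is bounded and continuous almost everywhere, then $\beta_n(g)\to0$.*

**Lemma 3.** *If $(W)$ holds and $\sup_n\sigma_n<\infty$, then $D_n\to0$ almost surely.*

**Lemma 4.** *A radialsymmetric kernel satisfying $(H_1)$, $(H_2)$ and $(H_4)$ satisfies $(H_S)$.*

### 3.2. Uniform Mean Square Consistency

**Theorem 3.** *Assume $(H_1)$ and $(H_2)$. Suppose either that $(C)$ holds and $nh_1h_2\to\infty$, or that $(H_S)$ holds. Then for all $b_1,b_2>0$,*

$$\sup_{z\in B}\ \sup_{\alpha\in Q}\ \mathbb E\big(P_n^{\mathcal K}(z,\alpha)-P(z,\alpha)\big)^2\longrightarrow0 .$$

**Remark 2.** We do not address the rate in [6, Corollary 2] or the variance formula

$$n\operatorname{Var}P_n^{\mathcal K}(z,\alpha)\to\Big(\int\mathcal K^2\Big)P(z,2\alpha)-P(z,\alpha)^2$$

in [6, Theorems 3 and 4]. That formula cannot hold in general for the radial Epanechnikov kernel $\frac2\pi(1-\|u\|^2)_+$. For this kernel $\int\mathcal K^2=4/(3\pi)$, so the proposed limit is negative when $\alpha=0$ and $P(z,0)>4/(3\pi)$.

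## 4. Details of the Main Proofs

### 4.1. Uniform Almost Sure Consistency

#### 4.1.1. Proof of Lemma 1

On $Q$, the weight $w=w_{z,\alpha}$ takes values in $[0,1]$, is nonincreasing in each coordinate, and vanishes outside $B$. Thus $w\ge w(t)$ on $C_t^-\cap Q$ and $w\le w(t)$ on $C_t^+$. The cells $C_t^-$ are disjoint and the cells $C_t^+$ cover $B$, so

$$\sum_{t\in G}w(t)\,\mu(C_t^-)\ \le\ P(z,\alpha)\ \le\ \sum_{t\in G}w(t)\,\mu(C_t^+).$$

Both sums are within $\beta_n(f)$ of $\sum_tw(t)\,\mathbb Ep_t=\mathbb EP_n^{\mathcal K}(z,\alpha)$. This proves the first inequality. The second follows because $|P_n^{\mathcal K}-\mathbb EP_n^{\mathcal K}|\le D_n$. ∎

#### 4.1.2. Proof of Lemma 2

Fix a sign. Let $U_n\subset B'$ be the union of the corresponding cells, and put $t_n(x)=t$ for $x\in C_t^\pm$. Then $\|t_n(x)-x\|\le\|h\|$. Each cell has area $a$ and $\int\mathcal K=1$, so a change of variables gives

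$$\int_{\mathbb R^2}\mathcal K\Big(\frac{x-t}h\Big)g(x)\,dx-\int_{C_t^\pm}g(x)\,dx=\int_{C_t^\pm}\int_{\mathbb R^2}\mathcal K(u)\big(g(t+hu)-g(x)\big)\,du\,dx .$$

The sum over $t$ of the absolute values is therefore at most

$$\int_{B'}\int_{\mathbb R^2}\mathbf 1_{U_n}(x)\,|\mathcal K(u)|\,\big|g(t_n(x)+hu)-g(x)\big|\,du\,dx .$$

The integrand tends to zero whenever $g$ is continuous at $x$. It is bounded by $2\sup|g|\cdot|\mathcal K(u)|$, which is integrable on $B'\times\mathbb R^2$. Dominated convergence completes the proof. ∎

#### 4.1.3. Proof of Lemma 3

Fix $0<s\le1/M$ and let $\xi=\mathcal K((X_1-t)/h)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{\pm s\xi}\le1\pm s\,\mathbb E\xi+s^2v_t\le e^{\pm s\mathbb E\xi+s^2v_t}.$$

By independence, $\mathbb Ee^{\pm sn(p_t-\mathbb Ep_t)}\le e^{ns^2v_t}$. Markov's inequality gives

$$\mathbb P\big(|p_t-\mathbb Ep_t|>s(v_t+a)\big)\le2e^{-s^2na}.$$

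A union bound over $G$ and (4) then yield

$$\mathbb P\big(D_n>s(\sigma_n+L)\big)\le\frac{2L}{a}\,e^{-s^2na}.$$

By $(W)$, for large $n$ we have $1/a\le n$ and $s^2na\ge3\log n$, so the right side is at most $2L/n^2$. The Borel–Cantelli lemma gives $\limsup D_n\le s(\sup_n\sigma_n+L)$ almost surely. Let $s\to0$ along a sequence. ∎

#### 4.1.4. Proof of Theorem 1

We have $v_t=a\int\mathcal K^2(u)f(t+hu)\,du$. By (4),

$$\sigma_n\le LM\sup f\int|\mathcal K|.\tag{6}$$

Hence $D_n\to0$ almost surely by Lemma 3, and $\beta_n(f)\to0$ by Lemma 2. Lemma 1 gives (5). ∎

### 4.2. Extension to Arbitrary Densities

#### 4.2.1. Proof of Lemma 4

Write $\mathcal K(u)=\kappa(\|u\|)$ and $\kappa_m=\sup_{m\le r<m+1}|\kappa(r)|\le M$. A translate of $\mathbb Z^2$ has at most $6\pi(m+1)$ points in the annulus $m\le\|u\|<m+1$, as one sees by centring a unit square at each point and comparing areas. It therefore suffices to show that $\sum_m m\kappa_m<\infty$.

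For $m\ge6$, choose $r_m\in[m,m+1)$ with $|\kappa(r_m)|\ge\kappa_m/2$. Let $J_m$ be the set of integers in $[m/2,2m/3]$, so that $m/12\le|J_m|\le m$. For $\ell\in J_m$, put

$$u_{m\ell}=\Big(\ell,\sqrt{r_m^2-\ell^2}\Big).$$

This point has norm $r_m$, and both its coordinates are at least $m/2$. For $\theta\in(0,1)^2$, let $R_{m\ell}(\theta)$ be the axis-parallel rectangle with opposite corners $u_{m\ell}$ and $u_{m\ell}+\theta$.

Rectangles with different $\ell$ are disjoint. So are rectangles with the same $\ell$ and indices $m'\ge m+2$, because the second coordinates of $u_{m'\ell}$ and $u_{m\ell}$ differ by at least $r_{m'}-r_m>1$. Applying $(H_4)$ separately to even and odd $m$, we obtain

$$\sum_{m\ge6}\sum_{\ell\in J_m}|\Delta_{R_{m\ell}(\theta)}\mathcal K|\le2V.\tag{7}$$

By the definition of $\Delta_R$,

$$|\kappa(r_m)|\le|\Delta_{R_{m\ell}(\theta)}\mathcal K|+|\mathcal K(u_{m\ell}+(\theta_1,0))|+|\mathcal K(u_{m\ell}+(0,\theta_2))|+|\mathcal K(u_{m\ell}+\theta)|.\tag{8}$$

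On the square $u_{m\ell}+[0,1]^2$, the norm lies in $[m,m+3]$, and both its partial derivatives are at least $m/(2m+6)\ge1/3$. Taking the norm as variable of integration, we see that the integral of $|\mathcal K|$ along any horizontal or vertical unit segment of this square is at most $3\int_m^{m+3}|\kappa|$. The same bound therefore holds for the average over $\theta$ of each of the last three terms in (8).

Average (8) over $\theta$, sum over $\ell$ and $m$, and use (7). This gives

$$\frac1{24}\sum_{m\ge6}m\kappa_m\le2V+9\sum_{m\ge6}m\int_m^{m+3}|\kappa(r)|\,dr\le2V+27\int_0^\infty r|\kappa(r)|\,dr .$$

The last integral equals $\frac1{2\pi}\int|\mathcal K|$, which is finite. ∎

#### 4.2.2. Proof of Theorem 2

By Lemma 4 we may assume $(H_S)$. Then $\sum_{t\in G}|\mathcal K((x-t)/h)|\le S$ for all $x$. Hence $\sigma_n\le MS$, and Lemma 3 gives $D_n\to0$ almost surely.

The same bound shows that the seminorm $\beta_n$ satisfies $\beta_n(g)\le(S+1)\|g\|_1$ for every integrable $g$. If $g$ is continuous with compact support, Lemma 2 gives

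$$\limsup_n\beta_n(f)\le\limsup_n\big(\beta_n(g)+\beta_n(f-g)\big)\le(S+1)\|f-g\|_1 .$$

Such functions are dense in $L^1(\mathbb R^2)$, so $\beta_n(f)\to0$. Lemma 1 gives (5). ∎

### 4.3. Proof of Theorem 3

In both cases $\beta_n(f)\to0$, by Lemma 2 or by Section 4.2.2; neither argument for this limit uses $(W)$. By Lemma 1, it remains to bound the variance uniformly in $z$ and $\alpha$.

Under $(C)$, the Cauchy–Schwarz inequality and (4) give

$$\operatorname{Var}P_n^{\mathcal K}(z,\alpha)\le\mathbb ED_n^2\le|G|\,\frac{\sigma_n}{n}\le\frac{L\sigma_n}{na}.$$

This tends to zero by (6), since $na\to\infty$.

Under $(H_S)$, $P_n^{\mathcal K}(z,\alpha)$ is an average of $n$ independent variables bounded in absolute value by $S$. Its variance is therefore at most $S^2/n$. ∎

## 5. Conclusion

The main theorem of [6] follows from a comparison with two Darboux sums, dominated convergence and an exponential bound. For bounded, almost everywhere continuous densities, the kernel need only be bounded and integrable with integral one. The bandwidth condition (3) weakens to $nh_1h_2/\log n\to\infty$, and the convergence is also uniform in the aversion parameters. For radialsymmetric kernels that also have bounded Vitali variation, the same conclusion holds for every density.
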